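# A Sharp Eisenberg–Gale Theorem for Volatile Marketplaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform sells a random stream of perishable goods over $T$ periods to customers with linear utilities and fixed budgets. When supply is known, the Eisenberg–Gale theorem says that market equilibrium extracts every budget and is proportionally fair. We determine how much of this survives when supply is uncertain and customers can save but cannot insure. Supply may be any process with finitely many scenarios, however correlated or volatile, in which every customer values some good of the last period. Customers know its law and take prices as given. The platform needs no forecast.

Equilibria exist, and all of them are fair up to a factor $\rho_T>1/e$, where $\rho_1=1$ and $\rho_{T+1}=\exp(-1/(e\rho_T))$. With risk-neutral customers, the Nash welfare of expected utilities is at least $\rho_T$ times the expected Nash welfare of a clairvoyant planner. With customers who maximize expected log utility, the geometric mean of realized Nash welfare is at least $\rho_T$ times that of the best online policy. Both constants are exact for every $T$, even for the best equilibrium. Tractability is lost: with two periods and one coin flip, it is PPAD-hard to find an approximate equilibrium in which customers bid only on goods they value.

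## 1 Introduction

An advertising platform receives impressions whose volume and composition are hard to predict, and must sell each one at once to advertisers whose budgets cover a whole campaign. It wants to collect those budgets. It also wants to treat the advertisers fairly, so that they return. If supply is known, a Fisher equilibrium achieves both goals, and no customer would rather spend her money differently.

Bateni, Chen, Ciocan and Mirrokni [2018] asked how to carry these properties over to volatile supply. Their policy repeatedly solves a static market. It exhausts all budgets and attains 0.64 of the offline fairness for reflected Gaussian supply with concave variance. However, it makes each customer spend at a constant rate, whether or not she wishes to, so it is not an equilibrium. Outside the Gaussian family it can also be very unfair. Suppose that $J$ customers have equal budgets, and that period $t$ brings one good, worth a great deal to customer $t$ and little to the rest. Constant spending splits every good equally and loses a factor close to $J$.

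We study the equilibrium itself, in which each customer decides when to spend. It has a constant-factor fairness guarantee with no assumption on volatility or correlation, and we find the constant exactly.

**Offline versus online allocation.** For adversarial supply, logarithmic guarantees are known under bounded value ratios [Azar et al., 2010] or with predictions, and without such help the loss is linear in $J$ [Banerjee et al., 2022]. Pacing dynamics are asymptotically optimal for i.i.d. supply and degrade with the departure from stationarity [Gao et al., 2021, Yang et al., 2024]. Gorokh et al. [2021] give individual guarantees in repeated markets with artificial currency. Recent fair prophet inequalities [Dütting et al., 2026, Halpern et al., 2026] concern arriving agents rather than arriving goods.

**Market equilibrium.** Our notion is the sequential equilibrium of Radner [1972], with cash as the only asset. Such markets are incomplete, and their equilibria can be inefficient [Hart, 1975, Geanakoplos and Polemarchakis, 1986]. Goktas et al. [2022] study existence and computation in infinite-horizon stochastic Fisher markets with savings.

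The closest welfare bounds are static. Garg et al. [2025] prove a tight factor $e^{-1/e}$ for competitive equilibria with concave utilities. Brânzei et al. [2017] prove a factor $1/2$ for the trading post game of Shapley and Shubik [1977]. The static arguments let a customer scale down her benchmark bundle until she can afford it. Under uncertainty she does not know what that bundle will cost, and if the benchmark is clairvoyant she does not know what it contains. We know of no earlier constant-factor Nash welfare guarantee for sequential equilibria under arbitrarily correlated supply.

### 1.1 Main Contributions

Throughout, there are finitely many periods and scenarios, utilities are linear, and every customer values some last-period good in every scenario.

1. **A universal fairness guarantee.** Price-taking equilibria exist and exhaust all goods and budgets in every scenario. Each attains a fraction $\rho_T>1/e$ of a benchmark (Theorem 8). For risk-neutral customers we compare the fairness of expected utilities with the clairvoyant optimum. For logarithmic customers we compare realized fairness with the best online policy.

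2. **The exact constant for every horizon.** In both cases there are markets in which *every* equilibrium comes arbitrarily close to the bound (Theorem 9). The sequence $\rho_T$ begins $1,\ 0.692,\ 0.588,\ 0.535$ and decreases to $1/e$.

3. **Robustness.** With logarithmic customers and any finite discretization of reflected Gaussian supply, equilibrium attains 0.664 in the measure used by Bateni et al., with no condition on the variance (Proposition 10). The universal bounds also extend, with explicit losses, to customers who optimize approximately or anticipate their effect on prices (Theorem 11).

4. **One coin flip makes the market hard.** Approximating an equilibrium, with bids restricted to valued goods, is PPAD-hard for two periods and two scenarios (Theorem 12).

## 2 Model

**Resource dynamics.** There are periods $t=1,\dots,T$ and a finite set $\Omega$ of scenarios, each of positive probability. Public information is a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_T$ with $\mathcal F_0$ trivial. A *node* is a period $t\ge1$ together with an atom of $\mathcal F_t$. In period $t$, an $\mathcal F_t$-measurable quantity $\Lambda_{i,t}\ge0$ of good type $i$ arrives.

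Customer $j\in\{1,\dots,J\}$ has unit utilities $u_{ij}\ge0$ and budget $B_j>0$. Only budget ratios matter, and we normalize $\sum_jB_j=1$ except in the constructions of the appendices.

A *lot* $\ell$ is the supply of one type at one node. Its value to $j$ is $v_{j\ell}=u_{ij}\Lambda_{i,t}$. We discard lots that nobody values. Any table of lot values can be realized by using one type per lot. Let $\mathcal L_t$ be the random set of lots arriving in period $t$, and let $\mathcal L=\bigcup_t\mathcal L_t$.

We assume that in every scenario each customer values some lot in $\mathcal L_T$. This lets her spend any money she has left. It holds whenever all types have positive final supply and each customer values some type.

**Allocations and prices.** An *online policy* assigns fractions $x_{j\ell}\ge0$ with $\sum_jx_{j\ell}\le1$. Since lots are attached to nodes, such a policy does not anticipate the future. It yields the random utilities $U_j(x)=\sum_{\ell\in\mathcal L}v_{j\ell}x_{j\ell}$.

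A *price system* gives each whole lot a price $p_\ell>0$. It is *admissible* if $\sum_{\ell\in\mathcal L}p_\ell\le1$ in every scenario.

**Definition 1** *A* plan *for customer $j$ is a vector of bids $b_{j\ell}\ge0$, supported on lots she values, with $\sum_{\ell\in\mathcal L}b_{j\ell}=B_j$ in every scenario. At prices $p$ it yields*
$$U_j(b_j;p)=\sum_{\ell\in\mathcal L}v_{j\ell}\,b_{j\ell}/p_\ell .$$

Plans form a nonempty polytope. Any nonnegative bids that never exceed the budget in total can be turned into a plan without loss of utility: delete the bids on worthless lots and spend the remainder in period $T$.

### 2.1 Fair Allocations

A proportionally fair allocation maximizes the Nash welfare
$$F(U)=\prod_jU_j^{B_j},$$
which is concave, nondecreasing and homogeneous of degree one.

For a random variable $X\ge0$, write $\|X\|_1=\mathsf E X$ and $\|X\|_0=\exp\mathsf E\ln X$. Customers maximize $\|U_j\|_q$ for a common $q\in\{0,1\}$. We call them *risk-neutral* if $q=1$ and *logarithmic* if $q=0$. The best that $j$ can obtain at prices $p$ is
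$$V_j(p)=\max_{b_j}\|U_j(b_j;p)\|_q .$$

**Definition 2** *The fairness of a random utility vector $U$ is $\mathrm{FAIR}_q(U)=F(\|U_1\|_q,\dots,\|U_J\|_q)$.*

Thus $\mathrm{FAIR}_1$ is the Nash welfare of average utilities over many independent campaigns. The quantity $\mathrm{FAIR}_0(U)=\|F(U)\|_0$ measures fairness within each campaign. Its logarithm is the usual objective $\mathsf E\sum_jB_j\ln U_j$. The measure $\mathsf E F(U)$ of Bateni et al. lies between the two.

## 3 Benchmarks: Offline and Online Optima

The benchmarks are
$$\mathrm{OPT}_1=\mathsf E\Big[\max_xF(U(x))\Big],\qquad \mathrm{OPT}_0=\max_x\ \mathrm{FAIR}_0(U(x)).$$
In the first, the planner sees the scenario before allocating. In the second, the planner acts online but knows the law of supply and all utilities. Neither planner has to support the allocation with prices.

With known supply, weak duality for the program of Eisenberg and Gale [1959] says that $F(V(p))$ bounds the optimum from above at all admissible prices. Our central result is that uncertainty costs this inequality only a constant. Define
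$$m_0=0,\qquad m_{k+1}=e^{m_k-1},\qquad \rho_T=\frac1{e\,m_T}=e^{-m_{T-1}}.$$
The sequence $m_k$ increases to 1. Since $z\le e^{z-1}$,
$$c+m_k\le e^{c}\,m_{k+1}\qquad\text{for all }c.\tag{1}$$

**Theorem 3** *Let $p$ be admissible.*

1. *If $q=1$, then $F(V(p))\ge\rho_T\,\mathrm{OPT}_1$.*
2. *For every online policy $x$ there are plans $b'_j$ such that $F(U(b';p))\ge\rho_TF(U(x))$ in every scenario. Hence, if $q=0$, then $F(V(p))\ge\rho_T\,\mathrm{OPT}_0$.*

Part 1 cannot be proved one customer at a time. With correlated prices, a prophet's return on a dollar can exceed that of any stopping rule by an unbounded factor as $T$ grows. The proof uses the fact that the planner cannot serve everyone in the same period without that period being expensive.

*Proof of Part 1.* Let $\alpha_{j,t}=B_j\max_{\ell\in\mathcal L_t}v_{j\ell}/p_\ell$, with an empty maximum equal to zero. This is the utility of spending the whole budget in period $t$. Form its Snell envelope:
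$$N_{j,T}=\alpha_{j,T},\qquad N_{j,t}=\max\{\alpha_{j,t},\mathsf E[N_{j,t+1}\mid\mathcal F_t]\},\qquad N_{j,0}=\mathsf E N_{j,1}.$$
Each $N_j$ is a supermartingale. Spending everything at the optimal stopping time shows that $V_j(p)\ge N_{j,0}$.

Let $\mathcal K_t$ be the set of utility vectors obtainable by reallocating, in hindsight, the lots of periods $1,\dots,t$. It is compact, convex and determined by $\mathcal F_t$, and $\mathcal K_0=\{0\}$. For $z\in\mathbb R^J_+$ put
$$W_t(z)=\max_{a\in\mathcal K_t}F(a+z).$$
This function is concave and nondecreasing. With $R_t=\sum_{\ell\in\mathcal L_t}p_\ell$, define
$$\Phi_t=e^{-(R_1+\dots+R_t)}\,W_t(m_{T-t}N_t).$$
We claim that $\Phi$ is a supermartingale.

Fix $t\ge1$ and let $k=T-t$. Every point of $\mathcal K_t$ has the form $a+d$, where $a\in\mathcal K_{t-1}$ and $d$ comes from an allocation of $\mathcal L_t$. Let $B_jc_j$ be the cost of $j$'s part of that allocation. Then $\sum_jB_jc_j\le R_t$ and $d_j\le c_j\alpha_{j,t}\le c_jN_{j,t}$. By (1),
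$$a_j+d_j+m_kN_{j,t}\ \le\ a_j+(c_j+m_k)N_{j,t}\ \le\ e^{c_j}\,(a_j+m_{k+1}N_{j,t}).$$
Taking the weighted product over $j$ and maximizing gives
$$W_t(m_kN_t)\le e^{R_t}\,W_{t-1}(m_{k+1}N_t).$$
The function $W_{t-1}$ is known at time $t-1$. Jensen's inequality and monotonicity therefore give
$$\mathsf E[\Phi_t\mid\mathcal F_{t-1}]\le e^{-(R_1+\dots+R_{t-1})}\,W_{t-1}(m_{k+1}N_{t-1})=\Phi_{t-1}.$$
Finally, admissibility gives $\Phi_T\ge W_T(0)/e$. Hence
$$\mathrm{OPT}_1/e\le\mathsf E\Phi_T\le\Phi_0=m_TF(N_0)\le m_TF(V(p)).\qquad\blacksquare$$

*Proof of Part 2.* This is an online version of the scaling argument of Garg et al. [2025]. Each customer buys a multiple of her bundle under $x$, and reduces the multiple exponentially as the bundle's cost accumulates. Put
$$c_{j,t}=\frac1{B_j}\sum_{\ell\in\mathcal L_t}p_\ell x_{j\ell},\qquad C_{j,t}=\sum_{s\le t}c_{j,s}.$$
For $\ell\in\mathcal L_t$, let $b'_{j\ell}=p_\ell x_{j\ell}e^{-C_{j,t}}/m_T$. This bid is determined by the node of $\ell$. By (1),
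$$c_{j,t}e^{-C_{j,t}}\le m_{T-t+1}e^{-C_{j,t-1}}-m_{T-t}e^{-C_{j,t}}.$$
The right sides sum to $m_T$. So the bids total at most $B_j$ in every scenario, and we complete them to a plan. That plan yields at least $e^{-C_{j,T}}U_j(x)/m_T$. Since $\sum_jB_jC_{j,T}\le\sum_{\ell\in\mathcal L}p_\ell\le1$, the weighted product of these utilities is at least $F(U(x))/(e\,m_T)$. Applying $\|\cdot\|_0$ gives the last assertion. $\blacksquare$

## 4 Dynamic Equilibrium for the Online Problem

**Definition 4** *A* dynamic Fisher equilibrium *is a profile of plans $b$ such that all prices $p_\ell=\sum_jb_{j\ell}$ are positive and $\|U_j(b_j;p)\|_q=V_j(p)$ for every $j$. Customer $j$ receives the fraction $b_{j\ell}/p_\ell$ of lot $\ell$.*

The platform only divides each lot in proportion to the bids on it. It needs to know neither the utilities nor the law of supply. Since every node has positive probability, no customer wishes to revise her plan later.

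### 4.1 Performance Analysis of Dynamic Equilibrium

**Market clearance.** By definition, an equilibrium sells every lot and exhausts every budget in every scenario. What needs proof is existence.

**Theorem 5** *For $q\in\{0,1\}$, a dynamic Fisher equilibrium exists.*

**Lemma 6** *For every positive vector $a$ of outside bids, there are plans $b_j$, each optimal at the prices $a+\sum_kb_k$.*

*Proof.* The objective $\|U_j(b_j;p)\|_q$ is jointly continuous and is concave in $b_j$. Apply Kakutani's theorem to the optimal responses on the product of the plan polytopes. $\blacksquare$

**Lemma 7** *Suppose that $b_j\le p$, that $\|U_j(b_j;p)\|_q\ge V_j(p)/2$, and that the lots valued by $j$ have prices at most $P$. Then those prices are bounded below by a positive constant depending only on $P$, her budget and values, and the scenario probabilities.*

*Proof.* Her utility is at most $\sum_\ell v_{j\ell}$. She could instead bid $B_j/2$ on a valued lot $\ell$ and spend the rest in period $T$. This yields at least a positive constant in every scenario, and at least $v_{j\ell}B_j/(2p_\ell)$ with positive probability. Its $\|\cdot\|_q$ tends to infinity as $p_\ell\to0$. $\blacksquare$

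*Proof of Theorem 5.* Apply Lemma 6 with $a\to0$ and take a convergent subsequence of plans. By Lemma 7 the limiting prices are positive. Optimality passes to the limit by continuity. $\blacksquare$

**Fairness.** The next two theorems are the main result.

**Theorem 8** *Let $U$ be the utilities of any dynamic Fisher equilibrium.*

1. *With risk-neutral customers, $\mathrm{FAIR}_1(U)\ge\rho_T\,\mathrm{OPT}_1$.*
2. *With logarithmic customers, $\mathrm{FAIR}_0(U)\ge\rho_T\,\mathrm{OPT}_0$. Moreover, every online policy $x$ satisfies*
$$\mathsf E\left[\frac{F(U(x))}{F(U)}\right]\le\frac1{\rho_T}<e.$$

*Proof.* Equilibrium prices total 1 in every scenario, and $\mathrm{FAIR}_q(U)=F(V(p))$. Theorem 3 gives the two benchmark bounds.

Now let $q=0$. Since $V_j(p)>0$, we have $U_j>0$ in every scenario. Differentiating $\mathsf E\ln U_j$ toward any other plan gives the familiar condition for log-optimal investment [Bell and Cover, 1980]:
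$$\mathsf E\big[U_j(b'_j;p)/U_j\big]\le1.\tag{2}$$
For the plans of Theorem 3(2), the weighted arithmetic–geometric mean inequality gives
$$\rho_T\frac{F(U(x))}{F(U)}\le\sum_jB_j\frac{U_j(b'_j;p)}{U_j}.$$
Take expectations. $\blacksquare$

**Theorem 9** *For every $T$, every $q\in\{0,1\}$ and every $\varepsilon>0$, there is a $T$-period market with equal budgets in which every dynamic Fisher equilibrium has $\mathrm{FAIR}_q(U)\le(\rho_T+\varepsilon)\,\mathrm{OPT}_q$.*

The proof is in Appendix A. Four features of these results deserve comment.

1. *Volatility and correlation.* The constant depends only on $T$. The bound $1/e$ is uniform over all horizons, market sizes and scenario trees.

2. *Revenue against fairness.* Theorem 9 covers the best equilibrium. So $\rho_T$ is the exact worst-case cost of using spot prices that clear the market and leave every customer content with her spending.

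3. *Coalitions.* Apply Theorem 3 to a coalition alone, with its budgets renormalized. If its share of the total budget is $\beta$, its equilibrium fairness is at least $\rho_T$ times its own benchmark on a fraction $\beta$ of every lot. Thus equilibrium lies in an approximate core.

4. *The choice of benchmarks.* Two natural strengthenings are false.
   - No online policy has realized fairness within a constant of the clairvoyant optimum in general. Following Banerjee et al. [2022], let $T=J$, and let good $t$ be worth $M^t$ to active customers and 1 to the others. After each period, deactivate one active customer at random. Her expected share of that period's good is at most $1/(J-t+1)$. As $M\to\infty$, this bounds $\mathrm{OPT}_0/\mathrm{OPT}_1$ by $(J!)^{-1/J}+o(1)$.
   - Part 1 fails with $\max_x\mathrm{FAIR}_1(U(x))$ as the benchmark. If a single good is worth $M$ to one random customer and 1 to the others, equilibrium with equal budgets splits it equally and loses a factor close to $J$.

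### 4.2 Gaussian Supply

If supply is rarely far below its mean, logarithmic customers also come close to the clairvoyant optimum.

**Proposition 10** *Let $q=0$, and suppose that $\|\Lambda_{i,t}\|_0\ge\kappa\,\mathsf E\Lambda_{i,t}$ for all $i,t$, where $\kappa>0$. Then every equilibrium satisfies*
$$\mathsf E F(U)\ge\mathrm{FAIR}_0(U)\ge\kappa\,\mathrm{OPT}_1.$$
*One may take $\kappa=0.664$ if $\Lambda_{i,t}=\mathsf E[\int_{t-1}^t|X_{i,s}|\,ds\mid\mathcal F_t]$, where each $X_i$ is a continuous Gaussian process and the $\sigma$-fields $\mathcal F_t$ are finite.*

*Proof.* Consider the pairs $(i,t)$ that have positive mean supply and are valued by someone. Each has a lot in every scenario, with a random price $p_{i,t}$. Form the deterministic one-period market with supplies $\mathsf E\Lambda_{i,t}$ and prices $\mathsf Ep_{i,t}$. These prices sum to 1. Its optimum is at least $\mathrm{OPT}_1$, because the offline optimum is concave in supply.

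In the original market, bidding everything on $(i,t)$ gives customer $j$ the value
$$B_ju_{ij}\frac{\|\Lambda_{i,t}\|_0}{\|p_{i,t}\|_0}\ge\kappa\,B_ju_{ij}\frac{\mathsf E\Lambda_{i,t}}{\mathsf Ep_{i,t}}.$$
So $V_j(p)$ is at least $\kappa$ times her best utility in the deterministic market. Apply Theorem 3 to that market, with $\rho_1=1$. The Gaussian constant is computed in Appendix B. $\blacksquare$

For comparison, the bound of Bateni et al. is 0.64 for concave variance and tends to zero as the variance is allowed to grow faster. Their policy requires no forecast from anyone, whereas equilibrium relies on the customers' forecasts. We relax that reliance next.

### 4.3 Learning and Strategic Customers

Theorem 3 holds at all admissible prices. It therefore extends beyond exact equilibrium, as smoothness arguments do [Roughgarden, 2015].

Let $b$ be a finitely supported random profile of plans, independent of the scenario, with $p=\sum_jb_j>0$. Put $U_j=U_j(b_j;p)$. The quantities $\|\cdot\|_q$ now average over $b$ as well.

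**Theorem 11** *Let $\theta\in(0,1]^J$.*

1. *If $\|U_j\|_q\ge\theta_j\|U_j(b'_j;p)\|_q$ for every $j$ and every fixed plan $b'_j$, then $\mathrm{FAIR}_q(U)\ge F(\theta)\rho_T\,\mathrm{OPT}_q$.*
2. *If this hypothesis holds instead with the deviation evaluated at the prices $p-b_j+b'_j$, where $0/0=0$, then $\mathrm{FAIR}_q(U)\ge\tfrac12F(\theta)\rho_T\,\mathrm{OPT}_q$.*

*Proof.* Let $\bar p$ be the mean of $p$ over the random profile. It is admissible. In each scenario, $U_j(b'_j;\cdot)$ is either zero or a sum of log-convex functions, hence log-convex and convex. By Jensen's inequality, $\|U_j(b'_j;p)\|_q\ge\|U_j(b'_j;\bar p)\|_q$. Part 1 follows from Theorem 3.

For Part 2, Lemma 6 gives plans $b'_j$ that are optimal at $p'=\bar p+\sum_kb'_k$. By monotonicity in prices and the same convexity,
$$\|U_j(b'_j;p-b_j+b'_j)\|_q\ge\Big\|U_j\Big(b'_j;p+\sum_kb'_k\Big)\Big\|_q\ge V_j(p')=\tfrac12V_j(p'/2).$$
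The prices $p'/2$ are admissible, so Theorem 3 applies again. $\blacksquare$

Part 2 covers Nash and coarse correlated equilibria, of the form above, in the game where customers commit to plans. Part 1 has two consequences for logarithmic customers.

*Wrong forecasts.* Suppose that $j$ optimizes under a full-support belief $Q_j$, while the true law is $\mathsf P$. Then (2) holds under $Q_j$. Jensen's inequality gives $\mathsf E\ln(U_j(b'_j;p)/U_j)\le \mathrm{KL}(\mathsf P\|Q_j)$. So we may take $\theta_j=e^{-\mathrm{KL}(\mathsf P\|Q_j)}$.

*No forecasts.* Suppose that $n$ campaigns have i.i.d. scenarios, and customers know the scenario tree but not its probabilities. The realized payoff $\ln U_j(\cdot\,;p)$ is 1-exp-concave. On such payoffs the exponentially weighted algorithm of Hazan et al. [2007] has regret at most $d(1+\ln(n+1))$ over a compact convex set of dimension at most $d$. Here we can take $d$ to be the number of lots. The algorithm plays relative interior points, so prices are positive. A uniformly chosen campaign therefore satisfies Part 1 with $\ln\theta_j=-d(1+\ln(n+1))/n$. The factor $\rho_T$ is approached with no forecast at all, though slowly if the tree is large.

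### 4.4 Computational Burden

With one scenario, equilibrium is the solution of the Eisenberg–Gale convex program. Static Fisher markets become PPAD-hard when utilities are piecewise linear and concave [Chen and Teng, 2009]. A second scenario has the same effect with linear utilities.

Define an *$\varepsilon$-equilibrium* as in Definition 4, but requiring only $\|U_j(b_j;p)\|_q\ge(1-\varepsilon)V_j(p)$. Plans still place no bids on worthless lots. This restriction is used in our proof, as it is in the unconditional constant-accuracy result of Deligkas et al. [2026].

**Theorem 12** *For each $q\in\{0,1\}$ there is a constant $\varepsilon>0$ for which finding an $\varepsilon$-equilibrium is PPAD-hard. This holds with two periods, two equally likely scenarios, and at most three valued lots per customer.*

The proof is in Appendix C.

## Appendix A: Proof of Theorem 9

For $T=1$, any deterministic market will do. Let $T\ge2$. Choose numbers $1=G_1>\dots>G_T>G_{T+1}=0$, and put
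$$f_t=G_t-G_{t+1},\qquad\Psi=\prod_tG_t^{f_t}.$$
If $G_{t+1}=m_{T-t}G_t$ for all $t$, then summation by parts gives
$$-\ln\Psi=\sum_{t<T}G_{t+1}\ln\frac{G_t}{G_{t+1}}=\sum_{t<T}G_{t+1}(1-m_{T-t-1})=\sum_{t<T}f_{t+1}=m_{T-1}.$$
So we may fix rational $G_t$ with $\Psi$ arbitrarily close to $\rho_T$. Fix $J$ so that every $JG_t$ is an integer, and give each customer budget 1.

Let $A_1$ contain all customers. Let $A_{t+1}$ be a uniformly random subset of $A_t$ of size $JG_{t+1}$, revealed in period $t+1$. Members of $A_t$ are *active* in period $t$. Let $\tau_j$ be the last period in which $j$ is active. Exactly $Jf_t$ customers have $\tau_j=t$.

### A.1 Risk-neutral customers

Fix $\delta>0$. The process $Y_{j,t}=\delta+\mathbf 1\{j\in A_t\}/G_t$ is a positive martingale. Each node has one lot, worth $Jf_tY_{j,t}$ to customer $j$.

We claim that, in any equilibrium, if the customers enter a period-$t$ node with total money $K$, then the price in each period $s\ge t$ is $Kf_s/G_t$. This is clear for $t=T$. For $t<T$, let $p$ be the current price. By backward induction, the later prices are $(K-p)f_s/G_{t+1}$.

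A dollar spent now returns $JY_{j,t}f_t/p$. By the martingale property, a saved dollar has conditional expected return $JY_{j,t}G_{t+1}/(K-p)$, however it is spent. All customers rank these options in the same way. If the returns differed, either all the money or none of it would be spent now, and some price would be zero. Hence $p/f_t=(K-p)/G_{t+1}=K/G_t$, which proves the claim.

The prices are therefore $Jf_t$, and $\mathsf EU_j=1+\delta$ for all $j$. A clairvoyant planner can divide lot $t$ equally among the customers with $\tau_j=t$, giving each at least $1/G_t$. Thus $\mathrm{OPT}_1\ge1/\Psi$, and the ratio is at most $(1+\delta)\Psi$.

### A.2 Logarithmic customers

At each period-$t$ node there is a lot $(k,t)$ for every $k\in A_t$. It is worth $M^t$ to its *owner* $k$ and $f_t/G_t$ to everyone else. The online policy that gives each lot to its owner yields customer $j$ at least $M^{\tau_j}$.

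Take any sequence of equilibria with $M\to\infty$, and pass to a subsequence along which all bids converge. It suffices to show that
$$\limsup\ U_j/M^{\tau_j}\le G_{\tau_j}\quad\text{in every scenario.}\tag{3}$$
Indeed, the fairness ratio then has upper limit at most $\Psi$, and the sequence was arbitrary.

**Active customers.** Prices are at most $J$. Bidding $1/T$ on each of her own lots would thus give $j$ at least $M^{\tau_j}/(JT)$. By (2), $U_j(\omega)\ge\mathsf P(\omega)M^{\tau_j}/(JT)$ in each scenario $\omega$. All lots other than $(j,\tau_j)$ are together worth $O(M^{\tau_j-1})$ to her. Hence the share of $U_j$ that comes from $(j,\tau_j)$ tends to 1.

Suppose that she enters a period-$t$ node $\nu$ with money $K$. Let $U_j^{\ge t}$ be her utility from period $t$ onward. Every lot $\ell$ at $\nu$ satisfies
$$b_{j\ell}\,\mathsf E\Big[\frac{U_j^{\ge t}}{U_j}\,\Big|\,\nu\Big]=K\,\mathsf E\Big[\frac{v_{j\ell}b_{j\ell}/p_\ell}{U_j}\,\Big|\,\nu\Big].\tag{4}$$
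This is immediate if $b_{j\ell}\in\{0,K\}$. Otherwise it is the first-order condition for changing $b_{j\ell}$ and rescaling all her other bids at and after $\nu$.

Let $j\in A_t$. The expectation on the left of (4) tends to 1. The one on the right tends to $\mathsf P(\tau_j=t\mid\nu)=f_t/G_t$ for her own lot, and to 0 for other lots. By induction on $t$, in the limit she enters with $G_t$, bids $f_t$ on her own lot, and keeps $G_{t+1}$. In particular, all limiting prices are positive.

**Inactive customers.** Let $j\notin A_t$. Optimality gives
$$\mathsf E\big[(\widetilde U_j^{\ge t}-U_j^{\ge t})/U_j\mid\nu\big]\le0$$
for the utility $\widetilde U_j^{\ge t}$ of any other continuation. The numerator is bounded. The denominator is $1+o(1)$ times her utility from $(j,\tau_j)$, which is already known at $\nu$. So her limiting bids maximize her expected future utility at the limiting prices.

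From now on we work with limiting bids and prices. Inactive customers buy only the cheapest lots at a node, and each owner bids $f_t$. Hence all lots at a node have the same price. Write it as $r_tf_t/G_t$. Revenue in the period is then $Jf_tr_t$, and a dollar returns $1/r_t$ to an inactive customer. Put
$$\Delta_t=\sum_{s\le t}f_s(1-r_s).$$
Budgets are exhausted, so $\Delta_T=0$, and $\sum_{s>t}f_sr_s=G_{t+1}+\Delta_t$ in every scenario.

*We have $\Delta_t\ge0$ at every node.* Otherwise, take the first period on some path with $\Delta_t<0$. Then $t<T$ and $r_t>1$. Revenue exceeds the active customers' bids $JG_tf_t$, so some inactive customer is spending at a return below 1. She could instead spread that money over the periods $s>t$ in proportions $f_s/G_{t+1}$. By convexity of $1/r$, this returns at least $G_{t+1}/(G_{t+1}+\Delta_t)>1$ in every scenario, a contradiction.

*We have $r_t\ge1$ at every node.* Otherwise, take a node with $r_t<1$ and $t$ maximal. There $\Delta_t>\Delta_{t-1}\ge0$, so $t<T$. The money left after this node is $J(G_{t+1}+\Delta_t)$, of which the active customers hold only $JG_tG_{t+1}$. So some inactive customer is saving. Her current return exceeds 1 and all her later returns are at most 1, again a contradiction.

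Each owner's limiting share of her lot is therefore $G_t/r_t\le G_t$. This proves (3). $\blacksquare$

## Appendix B: The Gaussian Constant

Let $X\sim N(\mu,1)$ and $a=\mu^2/2$. Put
$$g=\int_0^1e^{-as^2}ds,\qquad h=\int_0^1e^{-a(1-s^2)}ds.$$
Direct integration gives $\mathsf E|X|=\sqrt{2/\pi}\,(e^{-a}+2ag)$, whose derivative in $a$ is $\sqrt{2/\pi}\,g$.

The law of $X^2$ is that of $\chi^2_{1+2K}$, with $K$ Poisson of mean $a$. Since $\mathsf E\ln\chi^2_{n+2}-\mathsf E\ln\chi^2_n=2/n$, the derivative of $\mathsf E\ln|X|$ in $a$ is $\mathsf E[1/(1+2K)]=h$.

Now $h\ge e^{-a}$ and $g\le1$. Also $2ah\ge1-e^{-2a}$, because $1-s^2\le2(1-s)$. Therefore
$$h\,(e^{-a}+2ag)\ge e^{-2a}+(1-e^{-2a})g\ge g.$$
So $\|\,|X|\,\|_0/\mathsf E|X|$ is nondecreasing in $a$. At $a=0$ it equals $\frac{\sqrt\pi}2e^{-\gamma/2}>0.664$, where $\gamma$ is Euler's constant. By scaling, the bound holds for every Gaussian variable, and it is trivial for constants.

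Finally, $\|\cdot\|_0$ is concave and homogeneous, hence superadditive, and conditional expectation can only increase it. The bound therefore survives integration over a period and conditioning on $\mathcal F_t$. $\blacksquare$

## Appendix C: Proof of Theorem 12

**The source problem.** We reduce from Pure-Circuit. An instance has nodes and gates, and each node is the output of exactly one gate. We must assign each node a value in $\{0,1,\bot\}$ subject to two kinds of constraint.

- A NOR gate has two inputs and one output. The output is 1 if both inputs are 0, and is 0 if either input is 1.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

This problem is PPAD-complete even with bounded degree [Deligkas et al., 2022, Theorem 2.1 and Remark 2].

**Relays.** A fair coin is flipped between the two periods. An *anchor* for a period-2 lot is a customer who values only that lot and a private lot in the other scenario. She must bid her whole budget on it. A *port* is a period-2 lot with an anchor of budget 1.

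Let $L$ be a large integer and $\delta=L^{-2}$. A *relay* has an input port $a$, a period-1 lot $c$, and a period-2 lot $r$ with an anchor of budget $2L$. The lot $r$ may lie in either scenario. The relay also has two customers, each of budget $L$.

| Customer | Value of $c$ | Main period-2 lot | Output port |
|---|---|---|---|
| $X$ | $2L$ | $a$, of value $4$ | in the scenario opposite to $a$, of value $\delta$ |
| $Y$ | $2L$ | $r$, of value $4L+2$ | in the scenario opposite to $r$, of value $\delta$ |

Their plans are determined by their savings $x,y\in[0,L]$. These are also their bids on their output ports. Let $z$ be the total output of other relays into $a$. Then
$$p_c=2L-x-y,\qquad p_a=1+z+x,\qquad p_r=2L+y.$$
Put $k=4-2q$.

**Lemma 13** *For all $\eta>0$ and $D$ there are $L$ and $\varepsilon>0$ with the following property. If at most $D$ outputs enter each port, then in every $\varepsilon$-equilibrium each relay satisfies*
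$$|x-(1-z)^+|\le\eta,\qquad|y-\min(z,1)/k|\le\eta.$$

*Proof.* First suppose that $X$ and $Y$ are exactly optimal. Consider either of them, with saving $s$. Her returns per dollar are $\alpha=2L/p_c\ge1$ in period 1, $\beta\le4$ on her main lot, and $\beta'\le\delta$ on her output port. Her utilities in the two scenarios are $U=(L-s)\alpha+s\beta$ and $U'=(L-s)\alpha+s\beta'$. The derivative of her objective in $s$ has the sign of
$$\Gamma=\sigma\beta+(1-\sigma)\beta'-\alpha,$$
where $\sigma=1/2$ if $q=1$, and $\sigma=U'/(U+U')$ if $q=0$.

If $s>0$, then $\Gamma\ge0$. This forces $\beta\ge\alpha>\beta'$, hence $\sigma\le1/2$ and $\beta/2\ge1-\delta$. Substituting $\beta=4/p_a$ or $\beta=(4L+2)/p_r$ shows that $x,y\le2$ for large $L$. Thus $s<L$, so $\Gamma\le0$, with equality if $s>0$. Moreover,
$$\alpha=1+\frac{x+y}{2L}+O(L^{-2}),\qquad\sigma=\frac12-\frac{(1-q)s\beta}{4L}+O(L^{-2}).$$
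It follows that
$$\Gamma_X=\frac2{1+z+x}-1+O(L^{-1}),\qquad\Gamma_Y=\frac{1-x-ky}{2L}+O(L^{-2}),$$
with absolute implied constants. Hence $x=(1-z)^++O(L^{-1})$ and $y=(1-x)^+/k+O(L^{-1})$. Fix $L$ so that both errors in the lemma are at most $\eta/2$.

Now let $\varepsilon\le1/2$. The numbers $x,y,z$ and the two output prices lie in a fixed compact set. By Lemma 7, $p_c$ is bounded away from zero, and the other relevant prices are at least 1. If no $\varepsilon$ worked, a limit of counterexamples would have $X$ and $Y$ exactly optimal and an error of at least $\eta$. This is impossible. $\blacksquare$

**Variables.** A *variable* is a chain of constantly many relays, in which each $X$-output enters the next input port. Its value is $w=\min(z,1)$, where $z$ is the input of the first relay.

By Lemma 13, the $Y$-outputs along the chain alternate between $w/k$ and $(1-w)/k$, up to error $O(\eta)$. Each can be sent to a port in either scenario, by placing the corresponding lot $r$ in the other one. Sending $k$ such outputs to a port adds $w$ or $1-w$ to its input. Unused outputs go to fresh ports.

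We can therefore make a variable equal to a copy $w$, a complement $1-w$, or a truncated sum $w\oplus w'=\min(1,w+w')$, each up to error $O(\eta)$. Since each variable is used a bounded number of times, the chain lengths and $D$ are absolute constants.

**Gates.** With $\bar w=1-(w\oplus w)$, define $\phi(w)=1-(\bar w\oplus\bar w)$. Then $\phi(w)=0$ for $w\le1/4$, and $\phi(w)=1$ for $w\ge1/2$. Give each circuit node a variable. Implement NOR by $1-\phi(w\oplus w')$, and PURIFY by the pair $\phi(w)$ and $1-\phi(1-w)$.

Choose $\eta$ so that every gate has total error below $0.1$. Decode values at most $0.1$ as 0, values at least $0.9$ as 1, and all others as $\bot$. The two properties of $\phi$ show that every gate constraint holds. The market has linear size, its numbers are bounded by constants, and $\varepsilon$ does not depend on the circuit. $\blacksquare$
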